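\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}_d}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Gaussian Interpolation Flows on Nonconvex Supports:\\ Exact Criteria for Well-Posedness and Lipschitz Continuity}
\author{Claude}
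\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching and the probability flow ODE generate data through one map, which transports the Gaussian measure onto the target. The existing global regularity theory for this map treats targets with convex support, as does the regularity theory of optimal transport. We determine which supports are admissible. For a positive H\"older density on a bounded $C^{1,1}$ open set, the flow map is a diffeomorphism from $\R^d$ onto that set if and only if the distance function to the support has no critical point outside the support. Otherwise the map has no continuous version. The criterion does not involve the density. It admits all star-shaped sets, although the optimal transport map is discontinuous on every nonconvex one. We also prove that, for an arbitrary target with a finite second moment, the flow map can be globally Lipschitz only if the support is convex. On smooth domains exactly three regimes occur: the Lipschitz constant on a latent ball of radius $R$ is bounded, is $\exp(\Theta(R^2))$, or is eventually infinite. We deduce exact criteria for auto-encoding and cycle consistency, and the blow-up rate of the Jacobian under early stopping.
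\end{abstract}

\section{Introduction}

Many generative models produce a sample by drawing a Gaussian seed and solving an ordinary differential equation. In flow matching, rectified flow, stochastic interpolation with a Gaussian source, and the probability flow ODE, the velocity field is obtained by Gaussian denoising \citep{song2021,albergo2023,lipman2023,liu2023}. \citet{gao2024} studied these models together under the name of Gaussian interpolation flows (GIFs). Their terminal map $X_1$, the decoder, does not depend on the noise schedule. It is the heat flow map of \citet{kim2012}.

\citet{gao2024} asked how the regularity required of such a flow can be expressed through conditions on the target. They proved well-posedness on the whole time interval, Lipschitz continuity and exact auto-encoding for three classes of targets with full support. For bounded targets they assumed a convex support and stopped before the terminal time. They observed that in general a terminal diffeomorphism may fail to exist. The assumptions on the density have since been weakened considerably, but the support is still taken to be convex \citep{brigati2025,steph2024,steph2026}.

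Data distributions rarely have convex support, so it matters whether this restriction comes from the proofs or from the flow. In optimal transport it is intrinsic \citep{caffarelli1992}. We show that for GIFs convexity is necessary for a global Lipschitz bound, while well-posedness and smoothness are equivalent to a much weaker condition. Call a point outside the support \emph{critical} if it lies in the convex hull of its nearest points in the support. Table~\ref{tab:regimes} gives the resulting classification.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Support & Decoder $X_1$ & Lipschitz constant on $B_R$, $R$ large\\
\midrule
Convex & diffeomorphism & $O(1)$\\
Nonconvex, no critical point & diffeomorphism & $\exp(\Theta(R^2))$\\
Has a critical point & discontinuous & $\infty$\\
\bottomrule
\end{tabular}
\caption{The three regimes for a positive H\"older density on a bounded $C^{1,1}$ open set. The Lipschitz bound in the first row is known \citep{steph2026}. The optimal transport map is discontinuous in both of the other rows.}
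\label{tab:regimes}
\end{table}

\subsection{Our main contributions}

\begin{itemize}
\item In Section~\ref{sec:estimates}, we relate the velocity field to the distance function of the support. On a smooth domain, every critical point, however degenerate, is the limit of a trajectory. The decoder jumps at the seed of that trajectory.
\item In Section~\ref{sec:main}, we prove that the absence of critical points is necessary and sufficient for the decoder to be a diffeomorphism (Theorem~\ref{thm:well}). A uniform version of the condition gives a continuous decoder for rough and for singular targets (Corollary~\ref{cor:rough}).
\item In the same section, we prove that a uniformly continuous decoder forces the support to be convex, with no regularity assumption on the target (Theorem~\ref{thm:convex}). Matching upper and lower bounds complete the classification (Theorem~\ref{thm:three}).
\item In Section~\ref{sec:app}, we apply these results to auto-encoding, cycle consistency and early stopping.
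\end{itemize}

\section{Preliminaries}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(x,r)$ for a closed ball, and $B_R:=B(0,R)$. The standard Gaussian measure is $\gamma_d$ and its density is $\varphi$. The target is a probability measure $\nu$ on $\R^d$ with support $K$. The constants $c,C>0$ may change from line to line and may depend on $\nu$ and $d$. A \emph{version} of a map is a map that agrees with it almost everywhere. When $K$ is compact, we put $D:=\max_{y\in K}|y|$ and
\[
\delta(x):=\dist(x,K),\qquad \Pi(x):=\{y\in K:|x-y|=\delta(x)\},\qquad g(x):=\dist(x,\conv\Pi(x)).
\]
The convex function
\begin{equation}\label{eq:Phi}
\Phi(x):=\tfrac12\big(|x|^2-\delta(x)^2\big)=\max_{y\in K}\big(\langle x,y\rangle-\tfrac12|y|^2\big)
\end{equation}
has subdifferential $\partial\Phi(x)=\conv\Pi(x)$. Since the graph of $\partial\Phi$ is closed, $g$ is lower semicontinuous.

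\subsection{Assumptions}

\begin{definition}[\citealp{grove1977,chazal2009}]
A point $x\notin K$ is a critical point of $K$ if $g(x)=0$.
\end{definition}

Each of the following assumptions implies the preceding one.

\begin{assumption}\label{as:moment}
The measure $\nu$ has a finite second moment $M^2:=\int|y|^2\dd\nu$.
\end{assumption}

\begin{assumption}\label{as:mass}
The support $K$ is compact, and there are $c,N>0$ such that $\nu(B(y,r))\ge cr^N$ for all $y\in K$ and $0<r\le1$.
\end{assumption}

\begin{assumption}\label{as:domain}
The support is the closure of a bounded open set $\Omega$ of class $C^{1,1}$, not necessarily connected. On $K$, the measure $\nu$ has a strictly positive Lebesgue density $f\in C^{0,\alpha}(K)$, where $0<\alpha<1$.
\end{assumption}

Under Assumption~\ref{as:domain}, we fix $\rho>0$ such that $\Omega$ has interior and exterior tangent balls of radius $2\rho$ at every boundary point. If $n$ is the outer normal at $y_0\in\partial\Omega$, the exterior ball gives $\langle n,y-y_0\rangle\le|y-y_0|^2/(4\rho)$ for $y\in K$. Hence
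\begin{equation}\label{eq:growth}
|x-y|^2\ge\delta(x)^2+\tfrac12|y-y_x|^2\qquad\text{for }\delta(x)\le\rho,\ y_x\in\Pi(x),\ y\in K.
\end{equation}
In particular, nearest points are unique and $g=\delta$ on $\{\delta\le\rho\}$.

\medskip\noindent
\textbf{Star-shaped supports.} Suppose that $K$ is compact and star-shaped with respect to every point of $B_r$, where $r\ge0$. For $x\notin K$, $y\in\Pi(x)$ and $w\in B_r$, we have $\langle x-y,w-y\rangle\le0$. Therefore $\langle x-y,x\rangle\ge\delta(x)(\delta(x)+r)$. This inequality passes to $y\in\conv\Pi(x)$, so
\begin{equation}\label{eq:star}
g(x)\ge\delta(x)\,\frac{\delta(x)+r}{\delta(x)+D}>0 .
\end{equation}
Thus star-shaped sets have no critical points.

\medskip\noindent
\textbf{Thickened arcs.} Let $K\subset\R^2$ be a thin closed neighborhood of a circular arc of angle $\theta<2\pi$. If $\theta<\pi$, there is no critical point. If $\theta\ge\pi$, the center of the circle is critical. All these sets are topological discs, so the condition is not topological.

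\subsection{A variance inequality}

\begin{lemma}[\citealp{brascamp1976}]\label{lm:BL}
Let $Q$ be the law $N(x,\sigma^2\I)$ conditioned on a convex set of positive volume. Then $\Var_Q(F)\le\sigma^2\E_Q|\nabla F|^2$ for every smooth $F\in L^2(Q)$.
\end{lemma}

\section{Gaussian interpolation flows}

Let $\Z\sim\gamma_d$ and $\Y\sim\nu$ be independent. Let $a_t$ and $b_t$ be continuous and monotone on $[0,1]$, of class $C^1$ on $[0,1)$ and positive on $(0,1)$, with $a_0=b_1=1$ and $a_1=b_0=0$. The GIF with seed $z$ is the solution on $[0,1)$ of
\[
\frac{\dd X_t}{\dd t}(z)=v(t,X_t(z)),\quad X_0(z)=z,\qquad v(t,x):=\E[\dot a_t\Z+\dot b_t\Y\mid a_t\Z+b_t\Y=x].
\]
We remove the schedule by using $\lambda=b_t/a_t\in[0,\infty)$ as the time variable. Define
\[
W(\lambda,u):=-\log\int e^{-|u-\lambda y|^2/2}\,\nu(\dd y),\qquad
\pi_{\lambda,u}(\dd y):=e^{W(\lambda,u)-|u-\lambda y|^2/2}\,\nu(\dd y).
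\]
Let $m(\lambda,u)$ and $\Gamma(\lambda,u)$ be the mean and the covariance of the posterior $\pi=\pi_{\lambda,u}$. Then $X_t=a_tu_\lambda=b_tx_\lambda$, where
\begin{equation}\label{eq:ode}
\frac{\dd u_\lambda}{\dd\lambda}=m(\lambda,u_\lambda),\quad u_0(z)=z,\qquad x_\lambda:=\frac{u_\lambda}{\lambda},\quad \lambda\frac{\dd x_\lambda}{\dd\lambda}=m-x_\lambda .
\end{equation}
When we work at a point $x$, the quantities $\pi$, $m$ and $\Gamma$ are evaluated at $(\lambda,\lambda x)$. Since $\nabla_um=\lambda\Gamma$,
\begin{equation}\label{eq:variation}
\lambda\frac{\dd}{\dd\lambda}\nabla x_\lambda=(\lambda^2\Gamma-\I)\nabla x_\lambda .
\end{equation}
The identity $\KL(\pi\|\nu)=W-\frac12\E_\pi|u-\lambda\Y|^2$ and Jensen's inequality give
\begin{equation}\label{eq:speed}
|u-\lambda m|^2+\lambda^2\Tr\Gamma=\E_\pi|u-\lambda\Y|^2\le2W(\lambda,u)\le\int|u-\lambda y|^2\,\nu(\dd y).
\end{equation}

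\begin{lemma}\label{lm:basic}
Suppose that Assumption~\ref{as:moment} holds.
\begin{itemize}
\item[(a)] Each $u_\lambda$ is a $C^1$ diffeomorphism of $\R^d$, and it is smooth if $K$ is compact. It pushes $\gamma_d$ onto $\mathrm{Law}(\Z+\lambda\Y)$ and satisfies $|u_\lambda(z)-u_\lambda(z')|\ge|z-z'|$.
\item[(b)] The function $J_\lambda(z):=\log\det\nabla u_\lambda(z)$ is nonnegative and nondecreasing in $\lambda$, and
\begin{equation}\label{eq:energy}
W(\lambda,u_\lambda(z))=\tfrac12|z|^2+J_\lambda(z).
\end{equation}
\item[(c)] For $0\le\lambda\le s$ and every ball $B$,
\[
\frac1{\vol B}\int_B(J_s-J_\lambda)(u_\lambda^{-1}(u))\,\dd u\le\log\frac{\vol\big(u_s\circ u_\lambda^{-1}(B)\big)}{\vol B}.
\]
\item[(d)] The limit $X_1(z):=\lim_{t\uparrow1}X_t(z)=\lim_{\lambda\to\infty}x_\lambda(z)$ exists almost everywhere, and ${X_1}_\#\gamma_d=\nu$.
\end{itemize}
\end{lemma}

By \eqref{eq:speed} and \eqref{eq:energy}, the speed of a trajectory is controlled by its volume expansion. By (c), the expansion is moderate on average over any ball, even a very small one. This observation underlies both our discontinuity result and our lower bound on the Lipschitz constant.

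\section{Geometric estimates for the velocity field}\label{sec:estimates}

In this section $K$ is compact, $\lambda\ge2$ and $\ell_\lambda:=\lambda^{-1}\sqrt{\log\lambda}$. We use the smoothed distance
\[
h(\lambda,x):=\lambda^{-1}\sqrt{2W(\lambda,\lambda x)},\qquad h_\lambda(z):=h(\lambda,x_\lambda(z)).
\]
By \eqref{eq:speed}, $\max\{\delta(x),|x-m|\}\le h\le\max_{y\in K}|x-y|$. The first lemma says that $h$ decreases along the flow at a rate governed by $g$.

\begin{lemma}\label{lm:dist}
Suppose that Assumption~\ref{as:mass} holds, and put $e:=(h(\lambda,x)^2-\delta(x)^2)^{1/2}$.
\begin{itemize}
\item[(a)] We have $e^2\le C\lambda^{-2}(\delta(x)+\log\lambda)$, and there is $x'\in B(x,e)$ with $|x-m|\ge g(x')-2e$.
\item[(b)] Along every trajectory, $\lambda\frac{\dd}{\dd\lambda}h_\lambda^2\le-2|x_\lambda-m|^2$. In particular, $h_\lambda(z)$ decreases to a limit $h_\infty(z)$.
\item[(c)] For every seed, $\delta(x_\lambda(z))\to h_\infty(z)$. Along some sequence $\lambda\to\infty$ we have $x_\lambda-m\to0$ and $x_\lambda\to\bar x$, where $g(\bar x)=0$.
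\end{itemize}
\end{lemma}

\begin{proposition}[Attraction]\label{pr:decay}
Suppose that Assumption~\ref{as:mass} holds and that $g\ge\mu\delta$ on $\{\delta\le2\bar h\}$, where $0<\mu\le1$ and $0<\bar h\le\infty$. Put $\beta:=\mu^2/8$. If $h_{\lambda_0}(z)\le\bar h$ for some $\lambda_0\ge2$, then $X_1(z)$ exists and
\[
h_\lambda(z)+|x_\lambda(z)-X_1(z)|\le C_\mu\,(1+h_{\lambda_0}(z))\,(\lambda_0/\lambda)^\beta,\qquad\lambda\ge\lambda_0 .
\]
\end{proposition}

Near a smooth support the posterior is almost log-concave. Through \eqref{eq:variation}, this gives a one-sided Lipschitz bound that is integrable along attracted trajectories.

\begin{proposition}[Covariance bounds]\label{pr:cov}
Suppose that Assumption~\ref{as:domain} holds.
\begin{itemize}
\item[(a)] If $\delta(x)\le\rho$, then $\lambda^2\Gamma\preceq\big(1+C(\delta(x)+\lambda^{-\alpha})\log^5\lambda\big)\I$.
\item[(b)] If $K$ is convex, then $\lambda^2\Gamma\preceq(1+C\lambda^{-\alpha})\I$ for all $x\in\R^d$.
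\end{itemize}
\end{proposition}

The next two propositions describe the obstruction. A degenerate equilibrium can be destroyed by a small perturbation, and $h$ is only an approximation of $\delta$. The interior ball condition rules this out.

\begin{proposition}[Trapping]\label{pr:trap}
Suppose that Assumption~\ref{as:domain} holds. For every critical point $x_*$ there is a seed $z$ with $|x_\lambda(z)-x_*|=O(\ell_\lambda)$ as $\lambda\to\infty$.
\end{proposition}

\begin{proposition}[Jumps]\label{pr:jump}
Suppose that Assumption~\ref{as:mass} holds and that $h_\infty(z)>0$. Then every version of $X_1$ has oscillation at least $h_\infty(z)/2$ on every neighborhood of $z$.
\end{proposition}

\section{Well-posedness and Lipschitz flow maps}\label{sec:main}

Let $\Sigma:=\{z:h_\infty(z)>0\}$ be the set of seeds whose trajectories do not approach the support.

\begin{theorem}[Structure of the flow map]\label{thm:structure}
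Suppose that Assumption~\ref{as:domain} holds.
\begin{itemize}
\item[(a)] The set $\Sigma$ is closed and has measure zero. On $\R^d\setminus\Sigma$, the maps $X_t$ converge locally uniformly to a $C^1$ diffeomorphism $X_1:\R^d\setminus\Sigma\to\Omega$. It is a $C^{k+1}$ diffeomorphism if $f\in C^{k,\alpha}_{\mathrm{loc}}(\Omega)$.
\item[(b)] Every version of $X_1$ has oscillation at least $\rho/4$ at every point of $\Sigma$.
\item[(c)] A point outside $K$ is the limit of a trajectory if and only if it is critical.
\end{itemize}
\end{theorem}

Thus exactly one trajectory ends at each $y\in\Omega$. Its seed $X_1^*(y)$ defines the encoder, which is the terminal map of the time-reversed flow.

\begin{theorem}[Well-posedness]\label{thm:well}
Under Assumption~\ref{as:domain}, the following statements are equivalent.
\begin{itemize}
\item[(i)] The support has no critical point.
\item[(ii)] For every seed $z\in\R^d$, $\dist(X_t(z),K)\to0$ as $t\uparrow1$.
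\item[(iii)] The decoder $X_1$ has a continuous version.
\item[(iv)] The maps $X_t$ converge locally uniformly to a $C^1$ diffeomorphism of $\R^d$ onto $\Omega$.
\item[(v)] The encoder $X_1^*$ maps $\Omega$ onto $\R^d$.
\end{itemize}
\end{theorem}

Continuity alone requires neither a smooth boundary nor a density.

\begin{corollary}[Rough targets]\label{cor:rough}
Suppose that Assumption~\ref{as:mass} holds and that $g\ge\mu\delta$ on $\R^d$ for some $\mu\in(0,1]$. Then $X_t$ converges locally uniformly on $\R^d$, and $X_1$ is continuous. By \eqref{eq:star}, this applies whenever $K$ is star-shaped with respect to a ball.
\end{corollary}

We turn to Lipschitz bounds. Let $L(R)\in[0,\infty]$ be the least Lipschitz constant on $B_R$ of a version of $X_1$.

\begin{theorem}[Convexity is necessary]\label{thm:convex}
Suppose that Assumption~\ref{as:moment} holds.
\begin{itemize}
\item[(a)] If $X_1$ has a uniformly continuous version, then $K$ is convex.
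\item[(b)] If $K$ is compact and not convex, then there is $c>0$ such that $L(R)\ge e^{cR^2}$ for all large $R$.
\end{itemize}
\end{theorem}

\begin{theorem}[Three regimes]\label{thm:three}
Suppose that Assumption~\ref{as:domain} holds.
\begin{itemize}
\item[(a)] If $K$ is convex, then $\sup_RL(R)<\infty$.
\item[(b)] If $K$ is not convex and has no critical point, then $e^{cR^2}\le L(R)\le e^{CR^2}$ for all large $R$. The upper bound also holds for the Lipschitz constants of $X_t$ on $B_R$, uniformly in $t$.
\item[(c)] If $K$ has a critical point, then $L(R)=\infty$ for all large $R$.
\end{itemize}
\end{theorem}

\section{Applications to generative modeling}\label{sec:app}

\citet{gao2024} derived auto-encoding and cycle consistency from well-posedness, in order to explain the translation method of \citet{su2023}. On smooth domains we can say exactly when these properties hold at every point.

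\begin{corollary}[Auto-encoding and cycle consistency]\label{cor:ae}
Suppose that Assumption~\ref{as:domain} holds. Then $X_1\circ X_1^*$ is always the identity on $\Omega$. Each of the following properties holds if and only if $K$ has no critical point.
\begin{itemize}
\item[(a)] The map $X_1^*\circ X_1$ is defined and equals the identity on all of $\R^d$.
\item[(b)] For every second target satisfying Assumption~\ref{as:domain}, with domain $\widetilde\Omega$ and flow $\widetilde X$, the map $\widetilde X_1\circ X_1^*\circ X_1\circ\widetilde X_1^*$ is defined and equals the identity on all of $\widetilde\Omega$.
\end{itemize}
\end{corollary}

Stopping at noise level $\sigma_t:=a_t/b_t>0$ always produces a diffeomorphism. For a support in $B_D$, the Gaussian mixture bound of \citet{mikulincer2023} and \citet{gao2024} gives a Lipschitz constant of order $\sigma_t\exp(D^2/(2\sigma_t^2))$. By Theorem~\ref{thm:three}, there is no blow-up on bounded sets of seeds when there is no critical point. Otherwise the blow-up is real, and it is governed by the largest critical distance in place of $D$.

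\begin{proposition}[Early stopping]\label{pr:stop}
Suppose that Assumption~\ref{as:domain} holds and that $r_*:=\max\{\delta(x):g(x)=0\}>0$. For every sufficiently large $R$, as $t\uparrow1$,
\[
\sigma_t^2\log\max_{B_R}\det\nabla X_t\to\frac{r_*^2}{2},\qquad
\frac{r_*^2}{2d}-o(1)\le\sigma_t^2\log\max_{B_R}\|\nabla X_t\|\le\frac{r_*^2}{2}+o(1).
\]
\end{proposition}

Finally, we compare $X_1$ with other transport maps. The optimal transport map from $\gamma_d$ is the gradient of a convex function on $\R^d$. If it is continuous, the closure of its range equals $K$ and is convex \citep[Section 24]{rockafellar1970}. So in regime (b) of Theorem~\ref{thm:three}, the optimal map is discontinuous while the GIF map is a diffeomorphism.

On the other hand, suppose that $K=F(B_1)$ is nonconvex, with $F$ a smooth diffeomorphism. Composing $F$ with the decoder of $(F^{-1})_\#\nu$ gives a globally Lipschitz map from $\gamma_d$ onto $\nu$, whereas $X_1$ is not even uniformly continuous. The heat flow construction can therefore miss a Lipschitz transport map, even for the uniform law on a smooth star-shaped domain.

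\section{Related work}

Lipschitz bounds for the heat flow map begin with \citet{kim2012}. They were extended to semi-log-concave targets, Gaussian mixtures and log-Lipschitz perturbations by \citet{mikulincer2023}, \citet{fathi2024}, \citet{gao2024} and \citet{brigati2025}. \citet{steph2024} proved higher regularity for targets supported on $\R^d$ or on a ball. The closest positive result is that of \citet{steph2026}, which covers H\"older perturbations of strongly log-concave measures. It contains Theorem~\ref{thm:three}(a), whose short proof we include for completeness. In all these Euclidean results the support is convex. Theorem~\ref{thm:convex} shows that it has to be.

\citet{wan2025} proved terminal convergence of almost every trajectory under positive reach and a lower bound on the mass of balls. Their argument uses the attraction of a neighborhood of the support, as does the case $\mu=1$ of Proposition~\ref{pr:decay}. For finite data sets, \citet{biccari2026}, building on work of Liu and Zuazua, identify the late-time dynamics with the subgradient flow of the squared distance and show that trajectories end at its equilibria. Lemma~\ref{lm:dist} follows the same picture for general supports. These works do not give a criterion for the continuity of the decoder. Topological obstructions to regular generators are well known \citep{cornish2020}. The obstruction found here is also present for topological discs.

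Critical points of distance functions were introduced by \citet{grove1977}, and the condition $g\ge\mu\delta$ says that $K$ has infinite $\mu$-reach in the sense of \citet{chazal2009}. The perturbation argument in Lemma~\ref{lm:dist}(a) is that of \citet{brondsted1965}. The bound on the score in \eqref{eq:speed} is classical \citep{jiang2009}, and \eqref{eq:energy} is the instantaneous change of variables formula \citep{chen2018}. For the singularities of optimal transport onto nonconvex sets, see \citet{caffarelli1992}, \citet{chen2026} and \citet{mccann2026}.

\section{Conclusions and discussion}

For a positive H\"older density on a smooth bounded set, the shape of the support decides the regularity of the decoder. The decoder is a diffeomorphism exactly when there is no critical point, and it is globally Lipschitz exactly when the support is convex.

Our results concern the exact velocity field, and the constants depend on the target and the dimension. For supports with corners or of lower dimension, Corollary~\ref{cor:rough}, Proposition~\ref{pr:jump} and Theorem~\ref{thm:convex} still apply. We do not claim an exact continuity criterion there, because Proposition~\ref{pr:trap} uses interior balls.

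\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lm:basic} and \ref{lm:dist}}

\begin{proof}[Proof of Lemma~\ref{lm:basic}]
By dominated convergence, $m$ and $\nabla_um=\lambda\Gamma\succeq0$ are continuous on $[0,\infty)\times\R^d$. They are smooth if $K$ is compact. By \eqref{eq:speed},
\begin{equation}\label{eq:mgrowth}
|m(\lambda,u)|\le2|u|/\lambda+M .
\end{equation}
A solution started at $\lambda=0$ exists for a short time, and \eqref{eq:mgrowth} extends it to all times. Monotonicity of $m$ gives $\langle m(\lambda,u),u\rangle\ge\langle m(\lambda,0),u\rangle\ge-M|u|$, so solutions also extend backward to $\lambda=0$. Hence $u_\lambda$ is a diffeomorphism. It is expanding because $m$ is monotone.

We have $\nabla_uW=u-\lambda m$ and $\partial_\lambda W=-\langle m,u\rangle+\lambda\E_\pi|\Y|^2$. Along the flow, $\frac{\dd}{\dd\lambda}W=\lambda\Tr\Gamma=\frac{\dd}{\dd\lambda}J_\lambda$, which proves (b). Since $\Z+\lambda\Y$ has density $(2\pi)^{-d/2}e^{-W(\lambda,\cdot)}$, the identity \eqref{eq:energy} also gives the push-forward property in (a). Part (c) is Jensen's inequality for the Jacobian determinant of $u_s\circ u_\lambda^{-1}$.

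For (d), note that $\frac{\dd}{\dd\lambda}x_\lambda=-\lambda^{-2}(u_\lambda-\lambda m)$ and $u-\lambda m(\lambda,u)=\E[\Z\mid\Z+\lambda\Y=u]$. Thus $\int|\frac{\dd}{\dd\lambda}x_\lambda|\,\dd\gamma_d\le\sqrt d\,\lambda^{-2}$, and almost every trajectory has finite length on $[1,\infty)$. Finally, ${x_\lambda}_\#\gamma_d=\mathrm{Law}(\Y+\Z/\lambda)$ converges weakly to $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:dist}]
(a) Restrict the integral defining $W$ to $B(y,\lambda^{-2})$, where $y\in\Pi(x)$. This gives $W(\lambda,\lambda x)\le\frac12\lambda^2(\delta(x)+\lambda^{-2})^2+C\log\lambda$, which proves the bound on $e$.

Since $\E_\pi|x-\Y|^2\le h^2$, formula \eqref{eq:Phi} gives, for every $w\in\R^d$,
\[
\Phi(w)\ge\E_\pi\big[\langle w,\Y\rangle-\tfrac12|\Y|^2\big]\ge\Phi(x)+\langle m,w-x\rangle-\tfrac12e^2 .
\]
Let $x'$ minimize $\Phi(w)-\langle m,w-x\rangle+\frac12|w-x|^2$. Comparison with $w=x$ shows that $|x'-x|\le e$. Optimality gives $m':=m-(x'-x)\in\conv\Pi(x')$. Therefore $g(x')\le|x'-m'|\le|x-m|+2e$.

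(b) Since $\frac{\dd}{\dd\lambda}W=\lambda\Tr\Gamma$, we have $\lambda\frac{\dd}{\dd\lambda}h_\lambda^2=2\Tr\Gamma-2h_\lambda^2$. By \eqref{eq:speed}, this is at most $-2|x_\lambda-m|^2$.

(c) We have $|x_\lambda(z)|\le|z|/\lambda+D$, so $e\to0$ along the trajectory and $\delta(x_\lambda)\to h_\infty$. By (b), $\int_2^\infty|x_\lambda-m|^2\,\dd\lambda/\lambda<\infty$. Hence $x_\lambda-m\to0$ along a sequence, and $x_\lambda\to\bar x$ along a subsequence. Part (a) and the lower semicontinuity of $g$ give $g(\bar x)=0$.
\end{proof}

\section{Proofs of the geometric estimates}

\begin{proof}[Proof of Proposition~\ref{pr:decay}]
For $\lambda\ge\lambda_0$ we have $h:=h_\lambda(z)\le\bar h$. Let $x=x_\lambda(z)$. The point $x'$ of Lemma~\ref{lm:dist}(a) satisfies $h-2e\le\delta(x')\le2h$, so $|x-m|\ge\mu h-4e$. Moreover,
\[
e\le C\lambda^{-1}\sqrt h+C\ell_\lambda\le\mu h/8+C_\mu\ell_\lambda .
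\]
It follows that $|x-m|\ge\mu h/2-C_\mu\ell_\lambda$, and hence that $|x-m|^2\ge\mu^2h^2/8-C_\mu\ell_\lambda^2$. By Lemma~\ref{lm:dist}(b),
\[
\frac{\dd}{\dd\lambda}\big(\lambda^{2\beta}h_\lambda^2\big)\le C_\mu\lambda^{2\beta-3}\log\lambda .
\]
The right side is integrable on $[2,\infty)$, which gives the bound on $h_\lambda$. Integrating $|\frac{\dd}{\dd\lambda}x_\lambda|\le h_\lambda/\lambda$ proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cov}]
Since $\|\Gamma\|\le D^2$, it suffices to consider large $\lambda$.

(a) Put $r:=\lambda^{-1}\log\lambda$, and let $y_x$ be the point of $K$ nearest to $x$. By \eqref{eq:growth} and Lemma~\ref{lm:dist}(a),
\[
\frac{\dd\pi}{\dd\nu}(y)=\exp\Big(\frac{\lambda^2}2\big(h^2-|x-y|^2\big)\Big)\le\lambda^C\exp\Big(-\frac{\lambda^2}4|y-y_x|^2\Big).
\]
Hence $\pi(|\Y-y_x|>r)\le\lambda^{-3}$. Consequently $\lambda^2\|\Gamma\|\le2\log^2\lambda$. Also, conditioning $\pi$ on any set that contains $K\cap B(y_x,r)$ changes its covariance by $O(\lambda^{-3})$.

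We next choose a convex set $E$ and a volume-preserving map $\Psi$ such that
\[
K\cap B(y_x,r)\subset\Psi(E)\subset K .
\]
If $B(y_x,r)\subset\Omega$, take $E=B(y_x,r)$ and $\Psi=\mathrm{id}$. Otherwise choose $y_0\in\partial\Omega\cap B(y_x,r)$, and use orthonormal coordinates centered at $y_0$ whose last axis is the inner normal. In a neighborhood of $y_0$ of fixed size, $K=\{y_d\ge\psi(y')\}$ with $|\psi(y')|\le C|y'|^2$. Take
\[
E=\{w:|w'|\le2r,\ 0\le w_d\le3r\},\qquad\Psi(w)=(w',w_d+\psi(w')).
\]
In both cases, $|\Psi(w)-w|\le Cr^2$ and $|x-w|\le\delta(x)+Cr$ on $E$. Therefore
\[
\lambda^2\big||x-\Psi(w)|^2-|x-w|^2\big|\le C\lambda^2r^2(\delta(x)+r)\qquad\text{on }E,
\]
and $\log f\circ\Psi$ has oscillation at most $Cr^\alpha$ on $E$.

Let $P$ be the law of $\Psi^{-1}(\Y)$ under $\pi(\cdot\mid\Psi(E))$, and let $Q$ be $N(x,\lambda^{-2}\I)$ conditioned on $E$. The preceding bounds give
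\[
\frac{\dd P}{\dd Q}\le\exp(\eta),\qquad\eta:=C(\delta(x)+\lambda^{-\alpha})\log^3\lambda .
\]
For a unit vector $\theta$, Lemma~\ref{lm:BL} yields $\Var_P\langle\theta,w\rangle\le\exp(\eta)\Var_Q\langle\theta,w\rangle\le\exp(\eta)\lambda^{-2}$. Thus
\[
\lambda^2\langle\theta,\Gamma\theta\rangle\le\big(\exp(\eta/2)+C\lambda r^2\big)^2+C/\lambda .
\]
If $\eta\le1$, this is at most $1+C\eta$. If $\eta>1$, we use instead $\lambda^2\|\Gamma\|\le2\eta\log^2\lambda$.

(b) Let $Q$ be $N(x,\lambda^{-2}\I)$ conditioned on $K$, and let $q\in K$ be its mean. Applying Lemma~\ref{lm:BL} to linear functions and then to $|y-q|^2$ gives $\E_Q|\Y-q|^4\le C\lambda^{-4}$. Since $\pi=fQ/\E_Qf$,
\[
\langle\theta,\Gamma\theta\rangle\le\frac{\E_Q[f(\Y)\langle\theta,\Y-q\rangle^2]}{\E_Qf(\Y)}\le\frac{f(q)\lambda^{-2}+C\lambda^{-2-\alpha}}{f(q)-C\lambda^{-\alpha}} .
\]
The claim follows because $f$ is bounded below on $K$.
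\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:trap}]
Translating $\nu$ translates every $x_\lambda$ by the same vector, so we may assume that $x_*=0$. Put $r:=\delta(0)$, and write $0=\sum_i\omega_iy_i$ as a convex combination of points $y_i\in\Pi(0)$. The balls $B(q_i,\rho)$ with centers $q_i:=(1+\rho/r)y_i$ lie in $K$, and
\[
\sum_i\omega_i|x-q_i|^2=|x|^2+(r+\rho)^2 .
\]
For $|x|<r$ it follows that
\[
\delta(x)\le\min_i|x-q_i|-\rho\le r+\frac{|x|^2}{2(r+\rho)} .
\]
Put $\kappa:=\rho/(4(r+\rho))$. Then $\delta(x)^2\le r^2+(1-2\kappa)|x|^2$ on some ball $B_{r_1}$. Since $|y|\ge r$ on $K$, Lemma~\ref{lm:dist}(a) gives, for $x\in B_{r_1}$,
\[
2\langle x,m\rangle=|x|^2+\E_\pi|\Y|^2-\E_\pi|x-\Y|^2\ge|x|^2+r^2-h^2\ge2\kappa|x|^2-C\ell_\lambda^2 .
\]
By \eqref{eq:ode}, as long as a trajectory stays in $B_{r_1}$,
\[
\frac{\dd}{\dd\lambda}\big(\lambda^{2-2\kappa}|x_\lambda|^2\big)\ge-C\lambda^{-1-2\kappa}\log\lambda .
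\]
Let $z_\Lambda$ be the seed with $x_\Lambda(z_\Lambda)=0$. Integrating backward from $\Lambda$ gives
\begin{equation}\label{eq:trap}
|x_\lambda(z_\Lambda)|^2\le C\lambda^{2\kappa-2}\int_\lambda^\infty s^{-1-2\kappa}\log s\,\dd s\le C_1^2\ell_\lambda^2,
\end{equation}
provided that the trajectory stays in $B_{r_1}$ on $[\lambda,\Lambda]$. The constant $C_1$ does not depend on $\Lambda$.

Choose $\lambda_1\ge2$ such that $C_1\ell_\lambda<r_1$ for all $\lambda\ge\lambda_1$. By continuity, \eqref{eq:trap} holds on all of $[\lambda_1,\Lambda]$. The seeds $z_\Lambda$ therefore lie in the compact set $x_{\lambda_1}^{-1}(B_{r_1})$. Any limit point $z$ as $\Lambda\to\infty$ satisfies $|x_\lambda(z)|\le C_1\ell_\lambda$ for all $\lambda\ge\lambda_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:jump}]
Fix a version $T$ of $X_1$. Constants in this proof may depend on $z$.

\emph{Step 1: typical trajectories end at almost nearest points.} We claim that for every $w\in B_{D+1}$ and $\lambda\ge2$ there is a seed $z'$ such that
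\begin{equation}\label{eq:nearest}
|x_\lambda(z')-w|\le\lambda^{-2},\qquad T(z')\in K,\qquad|w-T(z')|^2\le\delta(w)^2+C\ell_\lambda^2 .
\end{equation}
For a convergent trajectory, the Cauchy--Schwarz inequality, \eqref{eq:speed} and \eqref{eq:energy} give
\[
|x_\lambda-X_1|^2\le\frac1\lambda\int_\lambda^\infty\frac{|u_s-sm|^2}{s^2}\,\dd s\le h_\lambda^2+\frac2\lambda\int_\lambda^\infty\frac{J_s-J_\lambda}{s^2}\,\dd s .
\]
Let $B:=B(\lambda w,1/\lambda)$. Since $|m|\le D$, we have $u_s\circ u_\lambda^{-1}(B)\subset B(\lambda w,1/\lambda+Ds)$. By Lemma~\ref{lm:basic}(c), the average of the last term over $u_\lambda\in B$ is at most
\[
\frac{2d}\lambda\int_\lambda^\infty\frac{\log(1+Ds\lambda)}{s^2}\,\dd s\le C\ell_\lambda^2 .
\]
So this term is at most $C\ell_\lambda^2$ on a set of seeds of positive measure. Choose $z'$ in this set with $T(z')=X_1(z')\in K$. Lemma~\ref{lm:dist}(a) now gives \eqref{eq:nearest}, because replacing $x_\lambda(z')$ by $w$ changes the squared distances by $O(\lambda^{-2})$.

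\emph{Step 2: two distant almost nearest points.} Let $\lambda\to\infty$ along the sequence of Lemma~\ref{lm:dist}(c). Put $x:=x_\lambda(z)$ and choose $y_1\in\Pi(x)$. Then
\[
\E_\pi|\Y-y_1|\ge\delta(x)-|x-m|\to h_\infty(z).
\]
Since $K$ is bounded, $\pi(|\Y-y_1|\ge h_\infty(z)/2)\ge c$ for large $\lambda$. The function $|x-y|^2-\delta(x)^2$ is nonnegative on $K$ and has $\pi$-mean at most $C\ell_\lambda^2$. Hence there is $y_2\in K$ with
\[
|y_1-y_2|\ge h_\infty(z)/2,\qquad|x-y_i|^2\le\delta(x)^2+C\ell_\lambda^2\quad(i=1,2).
\]

\emph{Step 3: a small displacement selects either point.} Put $\tau:=\lambda^{-3/2}$ and $w_i:=x+\tau(y_i-x)$. Let $z_i$ be the seed given by \eqref{eq:nearest} for $w=w_i$. For every $y\in K$,
\[
|w_i-y|^2-|w_i-y_i|^2=(1-\tau)\big(|x-y|^2-|x-y_i|^2\big)+\tau|y-y_i|^2\ge\tau|y-y_i|^2-C\ell_\lambda^2 .
\]
At $y=T(z_i)$, the left side is at most $C\ell_\lambda^2$. Thus $|T(z_i)-y_i|^2\le C\ell_\lambda^2/\tau\to0$. By Lemma~\ref{lm:basic}(a), $|z_i-z|\le\lambda|x_\lambda(z_i)-x|\le C\lambda^{-1/2}\to0$. Since $|y_1-y_2|\ge h_\infty(z)/2$, the proposition follows.
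\end{proof}

\section{Proofs of well-posedness}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\emph{Step 1: convergence.} Let $G$ be the open set of seeds for which $h_{\lambda_0}(z)<\rho/2$ for some $\lambda_0\ge2$. By \eqref{eq:growth}, Proposition~\ref{pr:decay} applies with $\mu=1$ and $\bar h=\rho/2$. So $h_\lambda\to0$ and $x_\lambda\to X_1$ locally uniformly on $G$. Outside $G$ we have $h_\infty\ge\rho/2$. Hence $\Sigma=\R^d\setminus G$ is closed. It has measure zero by Lemmas~\ref{lm:basic}(d) and \ref{lm:dist}(c). Part (b) now follows from Proposition~\ref{pr:jump}. Part (c) follows from Lemma~\ref{lm:dist}(c) and Proposition~\ref{pr:trap}.

\emph{Step 2: Jacobian bounds.} Suppose that $h_{\lambda_0}(z)<\rho/2$. From $\|\Gamma\|\le D^2$ we get $\|\nabla u_\lambda\|\le\exp(D^2\lambda^2/2)$ for all $\lambda$. For $\lambda\ge\lambda_0$, we combine \eqref{eq:variation} with Propositions~\ref{pr:decay} and \ref{pr:cov}(a) to obtain
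\begin{equation}\label{eq:jac}
\log\|\nabla x_\lambda(z)\|\le\frac{D^2\lambda_0^2}2+C\int_{\lambda_0}^\infty\Big(\big(\lambda_0/s\big)^{1/8}+s^{-\alpha}\Big)\log^5s\,\frac{\dd s}s\le C\lambda_0^2 .
\end{equation}
The density of $\Y+\Z/\lambda$ is at most $\max f$, so $\det\nabla x_\lambda(z)\ge\varphi(z)/\max f$. Together with \eqref{eq:jac}, this bounds the smallest singular value from below. Thus every $z\in G$ has a ball $B(z,\varepsilon)\subset G$ on which $\|(\nabla x_\lambda)^{-1}\|\le A$ for all large $\lambda$, with $A$ independent of $\lambda$.

\emph{Step 3: no trajectory ends on the boundary.} The map $x_\lambda$ is a diffeomorphism of $\R^d$. A segment that starts at $x_\lambda(z)$ and has length less than $\varepsilon/A$ has a preimage that cannot leave $B(z,\varepsilon)$. Hence
\[
x_\lambda(B(z,\varepsilon))\supset B\big(x_\lambda(z),\varepsilon/(2A)\big).
\]
On the set on the left, $\delta$ tends to zero uniformly. Therefore $B(X_1(z),\varepsilon/(2A))\subset K$, and so $X_1(z)\in\Omega$.

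\emph{Step 4: the encoder.} Put $\sigma=1/\lambda$, and let $p_\sigma$ be the density of $\Y+\sigma\Z$. Equation \eqref{eq:ode} becomes $\dd x/\dd\sigma=-\sigma\nabla\log p_\sigma(x)$. Suppose that $f\in C^{k,\alpha}_{\mathrm{loc}}(\Omega)$ with $k\ge0$, and let $U$ be a closed ball in $\Omega$. For $\sigma\le1$, the density $p_\sigma$ is bounded below on $U$. The usual mollification estimates give $|\nabla^jp_\sigma|\le C\sigma^{\min\{0,k+\alpha-j\}}$ on $U$ for $j\le k+2$. Thus
\[
\|\sigma\nabla\log p_\sigma\|_{C^{k+1}(U)}\le C\sigma^{\alpha-1}.
\]
In the time variable $s=\sigma^{\alpha/2}$, the velocity field has $C^{k+1}(U)$ norm $O(s)$. So the field and its spatial derivatives up to order $k+1$ extend continuously to $s=0$.

By the Cauchy--Lipschitz theorem, exactly one solution starts from each $y\in\Omega$ at $s=0$. Its position at a small positive time is a local $C^{k+1}$ diffeomorphism of $y$. Composing with the corresponding smooth map $x_\lambda^{-1}$, we obtain a local $C^{k+1}$ diffeomorphism $X_1^*:\Omega\to G$. It sends $y$ to the only seed whose trajectory converges to $y$. By Step 3, $X_1:G\to\Omega$ is its inverse. This proves (a).
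\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
Each statement is equivalent to $\Sigma=\emptyset$. For (ii), this is Lemma~\ref{lm:dist}(c). For (iii), (iv) and (v), it follows from Theorem~\ref{thm:structure}(a) and (b). It remains to consider (i). If $z\in\Sigma$, the point $\bar x$ of Lemma~\ref{lm:dist}(c) has $\delta(\bar x)=h_\infty(z)>0$, so it is critical. Conversely, a critical point gives a seed in $\Sigma$ by Proposition~\ref{pr:trap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
For $R\ge2$ and $z\in B_R$ we have $|x_R(z)|\le1+D$, and hence $h_R(z)\le1+2D$. Proposition~\ref{pr:decay} with $\bar h=\infty$ gives
\begin{equation}\label{eq:uniform}
\sup_{z\in B_R}\big(h_\lambda(z)+|x_\lambda(z)-X_1(z)|\big)\le C(R/\lambda)^\beta,\qquad\lambda\ge R .
\end{equation}
This proves locally uniform convergence, and continuity follows.
\end{proof}

\section{Proofs of the Lipschitz estimates}

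\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We show that distant seeds are typically decoded in their own direction, and then apply Brouwer's theorem.

\emph{Step 1: growth bounds.} A uniformly continuous map has at most linear growth. So in both (a) and (b) we have $\int\exp(c|y|^2)\,\dd\nu<\infty$ for some $c>0$. For $\lambda\le1$, the variational formula for relative entropy and the last inequality in \eqref{eq:speed} give
\[
c|m|^2\le\KL(\pi\|\nu)+C\le\lambda|u|\,(|m|+M)+C .
\]
Hence $|m(\lambda,u)|\le C(1+\lambda|u|)$ for $\lambda\le1$. Define
\[
\xi_\lambda(z):=\frac{u_\lambda(z)-z}\lambda=\frac1\lambda\int_0^\lambda m(s,u_s(z))\,\dd s .
\]
Gr\"onwall's inequality, together with \eqref{eq:mgrowth} for $\lambda\ge1$, gives
\begin{equation}\label{eq:apriori}
|u_\lambda(z)|\le C(1+|z|)(1+\lambda)^2\quad(\lambda\ge0),\qquad|\xi_\lambda(z)|\le C(1+\lambda|z|)\quad(0<\lambda\le1).
\end{equation}
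If $K$ is compact, then $|\xi_\lambda|\le D$ for all $\lambda$.

\emph{Step 2: a lower bound along one trajectory.} We have $\frac{\dd}{\dd\lambda}\xi_\lambda=(m-\xi_\lambda)/\lambda$. By \eqref{eq:speed} and \eqref{eq:energy},
\[
|z|^2+2\lambda\langle z,\xi_\lambda-m\rangle\le|u_\lambda-\lambda m|^2\le|z|^2+2J_\lambda .
\]
Thus $\frac{\dd}{\dd\lambda}\langle z,\xi_\lambda\rangle\ge-J_\lambda/\lambda^2$. Next, let $A$ be a bounded set with $\nu(A)>0$. Since $J_\lambda\ge0$,
\[
\tfrac12|z|^2\le W(\lambda,u_\lambda)\le\tfrac12\sup_{y\in A}|z+\lambda(\xi_\lambda-y)|^2-\log\nu(A).
\]
Expanding the square bounds $\langle z,\xi_\lambda\rangle$ from below. If $X_1(z)$ exists, then $\xi_s(z)\to X_1(z)$ as $s\to\infty$. For every $\lambda>0$ we conclude that
\begin{equation}\label{eq:key}
\langle z,X_1(z)\rangle\ge\inf_{y\in A}\langle z,y\rangle-\frac\lambda2\sup_{y\in A}|\xi_\lambda(z)-y|^2+\frac{\log\nu(A)}\lambda-\int_\lambda^\infty\frac{J_s(z)}{s^2}\,\dd s .
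\end{equation}

\emph{Step 3: an exceptional seed on every sphere.} Suppose that $K$ is not convex. Since $K$ is closed, some point of the relative interior of $\conv K$ lies outside $K$. After a translation, this point is $0$. Let $V$ be the linear span of $K$. Every unit vector $\theta\in V$ satisfies $\langle\theta,y\rangle>0$ for some $y\in K$. By compactness of the sphere, there are $\kappa>0$ and finitely many bounded sets $A_j$ of positive $\nu$-measure such that
\[
\max_j\inf_{y\in A_j}\langle\theta,y\rangle\ge\kappa\qquad\text{for every unit vector }\theta\in V .
\]
Let $R\ge2$, and let $T$ be a version of $X_1$ that is continuous on $B_{R+1}$. Then $T(B_{R+1})\subset K$, so $T$ maps $V\cap B_R$ into $V\setminus\{0\}$. By Brouwer's theorem, the map $z\mapsto-RT(z)/|T(z)|$ has a fixed point $z_0\in V\cap B_R$. It satisfies
\begin{equation}\label{eq:bad}
|z_0|=R,\qquad\langle z_0,T(z_0)\rangle<0 .
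\end{equation}

\emph{Step 4: a typical seed nearby.} Let $0<\varepsilon\le1$. By Lemma~\ref{lm:basic}(c) and \eqref{eq:apriori}, the average of $J_s$ over $B(z_0,\varepsilon)$ is at most $d\log(CR(1+s)^2/\varepsilon)$. So the average of the integral in \eqref{eq:key} is at most $C\lambda^{-1}\log(R(2+\lambda)/\varepsilon)$. Choose $z\in B(z_0,\varepsilon)$ at which the integral obeys this bound and $T(z)=X_1(z)$. Applying \eqref{eq:key} with the set $A_j$ that corresponds to $z_0/R$, we obtain
\begin{equation}\label{eq:good}
\langle z,T(z)\rangle\ge\kappa R-C-C\lambda\big(1+|\xi_\lambda(z)|^2\big)-\frac C\lambda\log\frac{R(2+\lambda)}\varepsilon .
\end{equation}
Here $C$ does not depend on $R$, $\lambda$ or $\varepsilon$.

To prove (a), let $T$ have modulus of continuity $\omega$, and take $\lambda=R^{-1/2}$. For fixed $\varepsilon$, the right side of \eqref{eq:good} is at least $\kappa R-O(\sqrt R\log R)$, by \eqref{eq:apriori}. By \eqref{eq:bad} and the linear growth of $T$, the left side is at most $(R+1)(\omega(\varepsilon)+C\varepsilon)$. Taking first $\varepsilon$ small and then $R$ large gives a contradiction.

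To prove (b), we may assume that $L(R+1)<\infty$ and let $T$ be the corresponding version. Take $\lambda=\eta R$ and $\varepsilon=\exp(-\eta^2R^2)$. Since $|\xi_\lambda|\le D$, the right side of \eqref{eq:good} is at least $(\kappa-C\eta)R-o(R)$. Fix $\eta$ small. For large $R$ we get $\langle z_0,T(z)\rangle\ge\kappa R/2$, and then $|T(z)-T(z_0)|\ge\kappa/2$ by \eqref{eq:bad}. Hence $L(R+1)\ge\frac\kappa2\exp(\eta^2R^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(a) By \eqref{eq:variation} and Proposition~\ref{pr:cov}(b), for $\lambda\ge2$,
\[
\|\nabla x_\lambda\|\le\exp\Big(2D^2+C\int_2^\infty s^{-1-\alpha}\,\dd s\Big)\qquad\text{on }\R^d .
\]
This Lipschitz bound passes to the limit.

(b) The lower bound is Theorem~\ref{thm:convex}(b). For the upper bound, note that $g/\delta$ is positive and lower semicontinuous outside $K$. It equals $1$ near $K$ and tends to $1$ at infinity, because $g\ge\delta-2D$. So $g\ge\mu\delta$ for some $\mu>0$. By \eqref{eq:uniform}, we have $h_{\lambda_0}<\rho/2$ on $B_R$ for $\lambda_0=CR$ with $C$ large. Then \eqref{eq:jac} gives $\|\nabla x_\lambda\|\le\exp(CR^2)$ on $B_R$ for $\lambda\ge\lambda_0$. For $\lambda\le\lambda_0$ we use $\|\nabla u_\lambda\|\le\exp(D^2\lambda_0^2/2)$. Since $X_t=a_tu_\lambda=b_tx_\lambda$, the bound holds for every $t<1$, and it passes to $X_1$.

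(c) By Proposition~\ref{pr:trap}, $\Sigma$ is nonempty. Apply Theorem~\ref{thm:structure}(b).
\end{proof}

\section{Proofs of the applications}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
By Theorem~\ref{thm:structure}, $X_1\circ X_1^*$ is the identity on $\Omega$. The map $X_1^*\circ X_1$ is defined exactly on $\R^d\setminus\Sigma$, and it is the identity there. With Theorem~\ref{thm:well}, this proves the claim for (a). It also shows that (b) holds when $K$ has no critical point. Conversely, apply (b) with $\widetilde\Omega$ a ball. Then $\widetilde X_1^*(\widetilde\Omega)=\R^d$, which forces $\Sigma=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stop}]
The set $\{g=0\}$ is a closed subset of $\conv K$, so the maximum $r_*$ is attained. By Lemma~\ref{lm:dist}(c), $h_\infty\le r_*$ everywhere. By Proposition~\ref{pr:trap}, equality holds at some seed. Let $B_R$ contain this seed. The functions $h_\lambda$ are continuous and decrease in $\lambda$, so compactness gives $\max_{B_R}h_\lambda\to r_*$. By \eqref{eq:energy}, $\lambda^{-2}\max_{B_R}J_\lambda\to r_*^2/2$.

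All singular values of $\nabla u_\lambda$ are at least $1$, so $J_\lambda/d\le\log\|\nabla u_\lambda\|\le J_\lambda$. Both claims follow, because $\nabla X_t=a_t\nabla u_\lambda$, $\sigma_t=1/\lambda$ and $|\log a_t|=O(\log\lambda)$.
\end{proof}

\end{document}
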